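# Evanescent Plane Waves Form a Frame on Planar Convex Domains and Convex Polytopes, but Not on a Circular Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

A superposition of plane waves is useful in finite precision only if its coefficients are small. Propagating waves cannot meet this requirement for general solutions of the Helmholtz equation. Evanescent waves meet it in the disk and in the ball, where they form a continuous frame, but the proofs separate variables and leave other shapes open. We treat a superposition of waves as an infinitely wide network with holomorphic weights, and scale its neurons so that the squared $L^2$ norm of the weights is comparable to the energy of the output. In the plane, this is possible if and only if the domain is convex. In every dimension it is possible for convex polytopes, positively curved convex bodies, and their intersections and products. Convexity stops being sufficient in dimension three: no weighting of plane waves is a frame on a circular cone. Whenever a frame exists, the first $M$ waves of a fixed sequence approximate every $H^k$ solution in $H^1$ at the rate $M^{-(k-1)/(d-1)}$, with bounded coefficients.

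## 1 Introduction

Trefftz methods approximate a time-harmonic wave, on each cell of a mesh, by a combination of plane waves. They show a puzzling instability. Approximation theory promises fast convergence, yet computations stall because the good approximants have enormous coefficients.

Moiola et al. [2011] proved convergence rates for plane waves without bounding the coefficients uniformly. Parolin et al. [2023] showed that large coefficients are unavoidable for propagating waves. They also proved that, once complex directions are admitted, every $H^1$ solution in the disk is a superposition of plane waves with a density of comparable norm. Galante et al. [2025] proved the same for the three-dimensional ball. Both papers test the waves numerically on other shapes and leave the theory for those shapes open. Mesh cells are polygons and polyhedra, so the open case is the one that applications need.

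This problem has a parallel in the study of adversarial examples. Barati et al. [2022] write a network as an integral of neurons against a weight function. They take the weights to be holomorphic, so that normal families are available. They then propose features, and activations solving a Helmholtz equation, for which $L^2$ regularization acts as a penalty on Dirichlet energy. Their equation is in the parameter of the neuron. If it is imposed on the input instead, matching weight norm with energy becomes the open problem above.

In this paper, we first describe the holomorphic weights of plane wave networks. We then give a geometric condition under which weight norm and energy can be matched, and an analytic obstruction that excludes nonconvex domains and the circular cone. Finally, we pass to networks with finitely many neurons. The proofs are in the appendices.

## 2 Preliminaries

Fix a dimension $d\ge2$, a wave number $\kappa>0$, an integer $k\ge1$, and a bounded connected Lipschitz domain $\mathcal X\subset\mathbb R^d$. We write $\delta(x)=\operatorname{dist}(x,\partial\mathcal X)$ and choose the origin so that $B(0,r_0)\subset\mathcal X\subset B(0,r_1)$. The dot product is bilinear. Constants in $\lesssim$ and $\asymp$ may depend on $\mathcal X,\kappa,k$, and on the frame measure when one is given.

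**Definition 2.1 (Helmholtz hypotheses).** The hypothesis class is the Hilbert space
$$\mathcal B^k=\{u\in H^k(\mathcal X):\Delta u+\kappa^2u=0\},$$
with the $H^k$ norm $\|\cdot\|$.

For $k=1$, the squared norm is the Dirichlet energy plus the squared $L^2$ norm. This is the space considered for the disk and the ball.

**Definition 2.2 (plane wave activation).** The parameter domain and the neurons are
$$\Omega=\{\omega\in\mathbb C^d:\omega\cdot\omega=-\kappa^2\},\qquad s_\omega(x)=e^{\omega\cdot x}.$$
A neuron is *propagating* if $\omega\in i\kappa S^{d-1}$, and *evanescent* otherwise.

**Definition 2.3 (frame measure).** A positive Borel measure $\mu$ on $\Omega$ is a frame measure for $\mathcal B^k$ if
$$\int_\Omega|\langle u,s_\omega\rangle|^2\,d\mu(\omega)\asymp\|u\|^2\qquad\text{for all }u\in\mathcal B^k .$$

Any normalization or selection of the waves can be absorbed into $\mu$, so the definition covers both continuous and discrete frames. Our problem is to decide which domains have a frame measure.

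## 3 The space of holomorphic weights

For a bounded linear functional $F$ on $\mathcal B^k$, put $\hat F(\omega)=F(s_\omega)$. By the Riesz theorem, $\mu$ is a frame measure exactly when
$$\int_\Omega|\hat F|^2\,d\mu\asymp\|F\|^2\qquad\text{for all }F. \tag{1}$$
Thus we are asking for a norm of Bergman type on a space of holomorphic functions.

**Lemma 3.1.** *The functions $\hat F$ with $\|F\|\le1$ are a normal family of holomorphic functions on $\Omega$, and weak convergence of functionals implies compact convergence of their transforms. If $\hat F$ vanishes on $i\kappa S^{d-1}$, then it vanishes on $\Omega$.*

Lemma 3.1 will let us estimate only the high frequencies and recover the low ones by compactness. The transforms also supply the weights of the network.

**Proposition 3.2.** *Let $\mu$ be a frame measure. The weak integral*
$$u=\int_\Omega\overline{h(\omega)}\,s_\omega\,d\mu(\omega)$$
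*maps $L^2(\mu)$ boundedly onto $\mathcal B^k$. For each $u$, the weight $h$ of least norm is holomorphic and satisfies $\|h\|_{L^2(\mu)}\asymp\|u\|$.*

## 4 Stable representation on convex domains

We begin with a toy problem, the half-space. Let $\ell(x)=c_\ell-n_\ell\cdot x$ with $|n_\ell|=1$. For a real vector $\eta\perp n_\ell$, put
$$e_{\ell,\eta}(x)=e^{i\eta\cdot x-\rho\,\ell(x)},\qquad \rho=\rho(\eta)=\begin{cases}\sqrt{|\eta|^2-\kappa^2},&|\eta|\ge\kappa,\\-i\sqrt{\kappa^2-|\eta|^2},&|\eta|<\kappa.\end{cases}$$
This wave equals $e^{-\rho c_\ell}s_\omega$ with $\omega=\rho n_\ell+i\eta\in\Omega$. If $g$ is supported in $|\eta|\ge2\kappa$, Plancherel's theorem shows that the Dirichlet energy of $\int g(\eta)e_{\ell,\eta}\,d\eta$ on $\{\ell>0\}$ is comparable to $\int|g|^2|\eta|\,d\eta$. A rescaling of the neurons therefore matches weight norm with energy.

On a convex domain, a wave of frequency $2^j$ is concentrated on a cap of width $2^{-j}$. This suggests covering the boundary by such caps and using the half-space scaling on each. The caps must not pile up.

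**Definition 4.1 (balanced domain).** A bounded convex domain $\mathcal X$ is balanced if there are $A\ge1$ and finite sets $L_0,L_1,\dots$ of affine functions, positive on $\mathcal X$ and with unit gradient, such that:

- **(C1)** for every $j$ and $x\in\partial\mathcal X$, some $\ell\in L_j$ has $\ell(x)\le2^{-j}$;
- **(C2)** for every $j$, $x\in\mathcal X$ and $\lambda\ge1$, at most $A\lambda^A$ members of $L_j$ have $\ell(x)\le\lambda2^{-j}$.

**Theorem 4.2.** *A balanced domain has a frame measure for every $\kappa>0$ and $k\ge1$.*

The measure is given explicitly by (4) in Appendix B. The next result shows that the theorem applies to the usual mesh cells.

**Proposition 4.3.** *The following bounded domains are balanced:*

1. *convex polytopes;*
2. *convex domains with $C^2$ boundary and positive principal curvatures;*
3. *all convex domains in the plane;*
4. *nonempty finite intersections and finite Cartesian products of balanced domains.*

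We now turn to the converse. A frame measure must reproduce the growth of solutions near the boundary, and this restricts the shape of the domain.

**Theorem 4.4.** *If $\mu$ is a frame measure, then*
$$W(x):=\int_\Omega|\omega|^{2k}e^{2\,\Re\omega\cdot x}\,d\mu(\omega)\asymp\delta(x)^{-d}\qquad\text{on }\mathcal X, \tag{2}$$
*and $\mathcal X$ is convex. Consequently, a planar domain has a frame measure if and only if it is convex.*

In higher dimensions the caps can pile up. Every plane tangent to the lateral surface of a circular cone passes through the apex, and no choice of weights compensates for this.

**Theorem 4.5.** *Let $d\ge3$. The convex domain $\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:|y|<z<3\}$ has no frame measure, for any $\kappa>0$ and $k\ge1$.*

Thus a tetrahedron, a ball and a finite cylinder have frames of plane waves, while a cone does not.

## 5 Stable approximation with finitely many waves

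A computation uses finitely many neurons. The next theorem shows that they can be chosen independently of the solution, with control of both the error and the coefficients.

**Theorem 5.1.** *Suppose that $\mathcal B^k$ has a frame measure. There are $\omega_1,\omega_2,\ldots\in\Omega$ such that the waves $\varphi_j=s_{\omega_j}/\|s_{\omega_j}\|$ form a frame of $\mathcal B^k$. Every $u\in\mathcal B^k$ has an expansion $u=\sum_ja_j\varphi_j$, with coefficients linear in $u$, such that for all $M\ge1$ and integers $0\le q\le k$,*
$$\|a\|_{\ell^2}\lesssim\|u\|,\qquad\Big\|u-\sum_{j\le M}a_j\varphi_j\Big\|_{H^q(\mathcal X)}\lesssim M^{-\frac{k-q}{d-1}}\|u\|.$$

The frame also gives information about the other standard Trefftz basis. Let $V_P$ be the span of the spherical waves $|x|^{1-d/2}J_{p+d/2-1}(\kappa|x|)Y_p(x/|x|)$, where $Y_p$ is a spherical harmonic of degree $p\le P$.

**Theorem 5.2.** *Under the same hypothesis, for all $u\in\mathcal B^k$, $P\ge1$ and integers $0\le q\le k$,*
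$$\inf_{v\in V_P}\|u-v\|_{H^q(\mathcal X)}\lesssim P^{-(k-q)}\|u\|.$$

In three dimensions, the corresponding estimate of Moiola et al. [2011] has order $\lambda(k-q)$, with an unspecified $\lambda>0$ that depends on the shape. Theorem 5.2 gives $\lambda=1$ on every convex polyhedron.

## 6 Conclusion

We asked when plane wave neurons can be scaled so that the norm of the weights measures the energy of the output. In the plane the answer is convexity. In higher dimensions the scaling exists on all balanced domains, including convex polytopes, and fails on a circular cone. On balanced domains it yields finite approximations with bounded coefficients.

Some questions remain. For $d\ge3$ we have not shown that the necessary condition (2) is sufficient. Our constants are not explicit in $\kappa$. The waves of Theorem 5.1 come from an existence theorem, so we do not prove the separate conjecture of Parolin et al. [2023] about their particular sampling recipe.

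## A Comparison with the literature

Parolin et al. [2023] and Galante et al. [2025] are the closest works, and the formulation by continuous frames is theirs. They use circular and spherical waves to diagonalize the synthesis operator. To our knowledge, a frame theorem was not available for general planar convex domains or polyhedra, and no convex counterexample was known.

From Barati et al. [2022] we take the language of networks with holomorphic weights. They also use normal families, and turn $L^2$ regularization into an energy penalty by a choice of neurons. None of their theorems is assumed here.

Ehrenpreis [1970] represents solutions of constant-coefficient equations on convex sets by exponentials, without an equivalence of Hilbert norms. Fokas [2008] expands solutions in convex polygons side by side, in waves like our $e_{\ell,\eta}$.

For holomorphic functions on planar convex domains, norm equivalences analogous to (1) are due to Lutsenko and Yulmukhametov [1991] and Isaev and Yulmukhametov [2004]. Lindholm [2002] treats smooth strongly convex domains in $\mathbb C^n$. Studying a functional through its exterior potential follows the use of the Cauchy transform in that literature.

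Cap coverings are a standard tool of convex geometry [Bárány and Larman, 1988]. The removal of a compact term at the end of B.3 is the usual Peetre–Tartar argument.

## B Proof of the theorems

We repeatedly use the interior estimate for Helmholtz solutions,
$$|w(x)|^2\lesssim r^{-d}\int_{B(x,r)}|w|^2,\qquad 0<r\le1+r_1. \tag{3}$$
In particular, point evaluations are bounded on $\mathcal B^k$. Their span is dense in the dual, because only the zero function is annihilated by all of them.

### B.1 Lemma 3.1

*Proof.* The map $\omega\mapsto s_\omega$ is entire with values in $H^k(\mathcal X)$. Hence the transforms are holomorphic and locally uniformly bounded, and Montel's theorem applies. A weakly convergent sequence of functionals is bounded, so it converges uniformly on compact subsets of $\mathcal B^k$. This gives compact convergence of the transforms.

Writing $\omega=\xi+i\eta$, the manifold $\Omega$ is given by $\xi\cdot\eta=0$ and $|\eta|^2=|\xi|^2+\kappa^2$. It is homeomorphic to the tangent bundle of $S^{d-1}$, so it is connected. Near $(0,\dots,0,i\kappa)$ it is the graph $\omega_d=i\sqrt{\kappa^2+\omega'\cdot\omega'}$, and the propagating waves correspond to $\omega'\in i\mathbb R^{d-1}$. A holomorphic function vanishing there has zero Taylor series, so it vanishes on $\Omega$. ∎

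### B.2 Proposition 3.2

*Proof.* The upper frame bound and Cauchy–Schwarz show that the integral is bounded as a map from $L^2(\mu)$. The lower bound makes $Su=\int\langle u,s_\omega\rangle s_\omega\,d\mu$ invertible. The holomorphic weight $h(\omega)=\langle s_\omega,S^{-1}u\rangle$ represents $u$, and its norm is comparable to $\|u\|$. It is orthogonal to every weight representing zero, so it has least norm. ∎

### B.3 Theorem 4.2

*Proof.* Put $R_i=2^i\max(1,2\kappa)$ for integers $i\ge0$. When $|\eta|\ge R_0$, we have $\frac{\sqrt3}2|\eta|\le\rho\le|\eta|$. Define
$$\gamma_{ij}=\min\big(2^{(A+1)(i-j)},\,2^{j-i}\big),\qquad m_i=\sum_{j\ge0}\gamma_{ij}\cdot(\text{counting measure on }L_j),$$
and
$$Q(F)=\int_{S^{d-1}}|\hat F(i\kappa\theta)|^2d\theta+\sum_{i\ge0}R_i^{1-2k}\int\!\!\int_{\substack{\eta\perp n_\ell\\R_i\le|\eta|<2R_i}}|F(e_{\ell,\eta})|^2\,d\eta\,dm_i(\ell). \tag{4}$$
Each $e_{\ell,\eta}$ is a multiple of a neuron, so $Q(F)=\int|\hat F|^2d\mu$ for a positive Borel measure $\mu$. We must prove that $Q(F)\asymp\|F\|^2$.

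**Step 1: overlap.** For $x\in\mathcal X$ and $\lambda\ge1$, condition (C2) gives
$$m_i\{\ell:\ell(x)\le\lambda2^{-i}\}\le\sum_{j\ge i}2^{(A+1)(i-j)}A(\lambda2^{j-i})^A+\sum_{j<i}2^{j-i}A\lambda^A\lesssim\lambda^A.$$
Hence $\int e^{-R_i\ell(x)/2}dm_i\lesssim1$. Also $\ell(x)\ge\delta(x)$. The positive functions
$$p_{i,\ell}(x)=(R_i\delta(x))^{1/2}e^{-R_i\ell(x)}$$
therefore satisfy
$$\sum_i\int p_{i,\ell}(x)\,dm_i(\ell)\lesssim\sum_i(R_i\delta(x))^{1/2}e^{-R_i\delta(x)/2}\lesssim1. \tag{5}$$

**Step 2: the upper bound.** Take $L^2$ functions $g_{i,\ell}$ on the annuli in (4), only finitely many of them nonzero. Put
$$u_{i,\ell}=R_i^{1/2-k}\int g_{i,\ell}(\eta)e_{\ell,\eta}\,d\eta,\qquad u=\sum_i\int u_{i,\ell}\,dm_i(\ell).$$
Fix $|\beta|\le k$, and write $w=\partial^\beta u_{i,\ell}$ and $R=R_i$. The function $w$ solves the Helmholtz equation on $\mathbb R^d$. By Plancherel's theorem,
$$\int_{\{\ell=\tau\}}|w|^2\lesssim R\int|g_{i,\ell}|^2e^{-2\rho\tau}d\eta .$$
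Since $\sqrt3R\le2\rho\le4R$, integration in $\tau$ gives
$$\int_{\{\ell>-1/R\}}|w|^2e^{R\ell}\lesssim\|g_{i,\ell}\|_2^2. \tag{6}$$

Let $B$ be any ball of radius $1/R$. On $B\cap\mathcal X$, the function $\delta$ is at least the distance to $\partial(B\cap\mathcal X)$. The level sets of this distance bound convex subsets of $B$, so their areas are at most $|\partial B|$. The coarea formula gives
$$\int_{B\cap\mathcal X}(R\delta)^{-1/2}\le|\partial B|\int_0^{1/R}(Rt)^{-1/2}dt\lesssim R^{-d}.$$
Apply (3) with $r=1/R$, then Fubini's theorem and (6):
$$\int_{\mathcal X}\frac{|w|^2}{p_{i,\ell}}\lesssim\int_{\{\ell>-1/R\}}|w(z)|^2e^{R\ell(z)}\Big(R^d\int_{B(z,1/R)\cap\mathcal X}(R\delta)^{-1/2}\Big)dz\lesssim\|g_{i,\ell}\|_2^2 .$$
By Cauchy–Schwarz and (5),
$$|\partial^\beta u|^2\lesssim\sum_i\int\frac{|\partial^\beta u_{i,\ell}|^2}{p_{i,\ell}}\,dm_i.$$
Integrating over $\mathcal X$ yields $\|u\|^2\lesssim\sum_i\int\|g_{i,\ell}\|_2^2\,dm_i$. Taking the supremum of $|F(u)|$ over $g$ of unit norm bounds the second term of (4) by a multiple of $\|F\|^2$. The first term obeys the same bound, because the propagating waves are bounded in $\mathcal B^k$. Thus $Q(F)\lesssim\|F\|^2$.

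**Step 3: the exterior potential.** Let $\Phi$ be the outgoing fundamental solution of $-(\Delta+\kappa^2)$. For $y\notin\overline{\mathcal X}$, put $v(y)=F(\Phi(y-\cdot))$. The angular spectrum formula [Weyl, 1919] states that, for a unit vector $n$ and $n\cdot z>0$,
$$\Phi(z)=(2\pi)^{1-d}\int_{n^\perp}e^{-i\eta\cdot z-\rho\,n\cdot z}\,\frac{d\eta}{2\rho}.$$
If $\ell>0$ on $\mathcal X$ and $\ell(y)<0$, it follows that
$$v(y)=(2\pi)^{1-d}\int_{n_\ell^\perp}F(e_{\ell,\eta})\,e^{-i\eta\cdot y+\rho\,\ell(y)}\,\frac{d\eta}{2\rho}. \tag{7}$$
We may move $F$ inside the integral because $\|e_{\ell,\eta}\|\lesssim(1+|\eta|)^k$, the function $1/\rho$ is locally integrable, and $e^{\rho\ell(y)}$ decays exponentially in $\eta$.

Fix an integer $N\ge A+1$. Let $|F|_*$ be the supremum of $|F|$ on the compact set
$$\{s_\omega:\omega\in\Omega,\ |\omega|\le2R_0\}\ \cup\ \{(\partial^\beta\Phi)(y-\cdot):y\in\partial(2\mathcal X),\ |\beta|\le N\}\subset\mathcal B^k.$$
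Steps 4 and 5 prove
$$\|F\|^2\lesssim Q(F)+|F|_*^2. \tag{8}$$
Both sides are continuous in $F$ by Step 2. In those two steps we may therefore assume that $F$ is a finite combination of point evaluations. Then $v$ is a finite combination of translates of $\Phi$, and is smooth except at finitely many points of $\mathcal X$.

**Step 4: the potential controls the functional.** Let $\mathcal C=2\mathcal X\setminus\overline{\mathcal X}$. Write its points as $y=(1+t)x$, with $x\in\partial\mathcal X$ and $0<t<1$. The volume element is comparable to $dt\,dS(x)$.

Extend $u\in\mathcal B^k$ to $U\in H^k(\mathbb R^d)$, with compact support in $2\mathcal X$ and $\|U\|_{H^k}\lesssim\|u\|$. Put $f=-(\Delta+\kappa^2)U$. Then $f=0$ in $\mathcal X$ and $U=\Phi*f$, so $F(u)$ is the distributional pairing of $f$ with $v$.

If $k\ge2$, then $f\in H^{k-2}(\mathbb R^d)$. Since $f$ vanishes in $\mathcal X$, Hardy's inequality along rays gives $\|t^{2-k}f\|_{L^2(\mathcal C)}\lesssim\|u\|$. Therefore
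$$\|F\|\lesssim\|t^{k-2}v\|_{L^2(\mathcal C)}.$$

If $k=1$, let $\chi$ be a smooth cutoff that vanishes near the poles of $v$ and equals one near $\mathbb R^d\setminus\mathcal X$. The shell $\mathcal C$ is Lipschitz, so $v|_{\mathcal C}$ has an extension $V\in H^1(2\mathcal X)$ of comparable norm. The difference $\chi v-V$ vanishes on $\mathcal C$. It thus lies in $H_0^1(\mathcal X)$ and is annihilated by $f$. Hence
$$F(u)=\int_{2\mathcal X}(\nabla U\cdot\nabla V-\kappa^2UV),\qquad\|F\|\lesssim\|v\|_{H^1(\mathcal C)}.$$

For $b\ge0$, integration by parts and Cauchy–Schwarz give
$$\int_0^1t^{2b}|\phi|^2dt\lesssim|\phi(1)|^2+\int_0^1t^{2b+2}|\phi'|^2dt.$$
Apply this repeatedly along rays to the derivatives of $v$. Their values at $t=1$ are bounded by $|F|_*$. In both cases we obtain
$$\|F\|^2\lesssim\int_{\mathcal C}t^{2(k+N-2)}|\nabla^Nv|^2+|F|_*^2. \tag{9}$$

**Step 5: covering the shell by slabs.** Put $t_0=\max(1,3/r_0)$. The sets
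$$\mathcal C_j=\{y\in\mathcal C:t_02^{-j}<t\le2t_02^{-j}\},\qquad j\ge0,$$
partition $\mathcal C$. Given $y=(1+t)x\in\mathcal C_j$, use (C1) to choose $\ell\in L_j$ with $\ell(x)\le2^{-j}$. Since $\ell(0)\ge r_0$,
$$-r_1t\le\ell(y)=(1+t)\ell(x)-t\,\ell(0)\le-2^{-j}.$$
We can therefore partition $\mathcal C_j$ into measurable pieces, indexed by $\ell\in L_j$, that lie in the slabs
$$S_{j,\ell}=\{2^{-j}\le-\ell\le2t_0r_12^{-j}\}.$$

On each piece, split (7) at $|\eta|=R_0$ as $v=v_{\rm lo}+v_{\rm hi}$. Since $\Re\rho\ge0$ and $1/\rho$ is locally integrable, $|\nabla^Nv_{\rm lo}|\lesssim|F|_*$ uniformly. The pieces are disjoint, so the total contribution of these terms to (9) is $\lesssim|F|_*^2$.

For the remaining part, Plancherel's theorem on each plane of the slab gives
$$\int_{S_{j,\ell}}|\nabla^Nv_{\rm hi}|^2\lesssim2^{-j}\int_{|\eta|\ge R_0}|F(e_{\ell,\eta})|^2\,|\eta|^{2N-2}e^{-2^{-j}|\eta|}\,d\eta.$$
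As $t\asymp2^{-j}$ on $\mathcal C_j$, the contribution to (9) is at most a constant times
$$\sum_j\sum_{\ell\in L_j}\int_{|\eta|\ge R_0}|F(e_{\ell,\eta})|^2\,|\eta|^{1-2k}\Big[(2^{-j}|\eta|)^{2N+2k-3}e^{-2^{-j}|\eta|}\Big]d\eta.$$
For $R_i\le|\eta|<2R_i$, the bracket is $\lesssim\gamma_{ij}$, because $2N+2k-3\ge A+1$. The sum is thus $\lesssim Q(F)$, which proves (8).

**Step 6: normality.** Suppose that $\|F_n\|=1$ and $Q(F_n)\to0$. Pass to a subsequence with weak limit $F$. By Lemma 3.1 and the first term of (4), $\hat F$ vanishes on $i\kappa S^{d-1}$, and hence on $\Omega$.

Every point outside $\overline{\mathcal X}$ is separated from $\mathcal X$ by a hyperplane. So (7) shows that the potential of $F$ vanishes outside $\overline{\mathcal X}$, and $|F|_*=0$. Weak convergence is uniform on compact sets, so $|F_n|_*\to0$. This contradicts (8). Hence $\|F\|^2\lesssim Q(F)$ for all $F$. ∎

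### B.4 Theorem 4.4

*Proof.* Apply (1) to the functionals $u\mapsto\partial^\beta u(x)$ with $|\beta|=k$, and sum over $\beta$. This gives
$$W(x)\asymp\sup_{0\ne u\in\mathcal B^k}\frac{|\nabla^ku(x)|^2}{\|u\|^2}.$$
By (3), the right side is $\lesssim\delta(x)^{-d}$.

When $\delta(x)$ is bounded below, a propagating wave gives the reverse bound. When $\delta=\delta(x)$ is small, the exterior cone condition provides $y$ with $\operatorname{dist}(y,\mathcal X)\ge\delta$ and $|x-y|\lesssim\delta$. Put $e=(x-y)/|x-y|$ and $u=\partial_e\Phi(\cdot-y)$.

For $j\ge1$, we have $|\nabla^j\Phi(z)|\lesssim|z|^{2-d-j}$ on bounded sets. The $j$th radial derivative has exactly this order near zero. Consequently,
$$\|u\|^2\lesssim\delta^{2(1-d-k)+d},\qquad|\partial_e^ku(x)|^2\gtrsim\delta^{2(1-d-k)}.$$
This proves (2).

The integral defining $W$ is a convex function on $\mathbb R^d$, with values in $[0,\infty]$. It is finite on $\mathcal X$, so it is finite and continuous on the open convex hull of $\mathcal X$. If $\mathcal X$ were not convex, the hull would contain a point of $\partial\mathcal X$. Then $W$ would be bounded near that point, contrary to (2).

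The planar statement now follows from Theorem 4.2 and Proposition 4.3, which is proved in Appendix C. ∎

### B.5 Theorem 4.5

*Proof.* Suppose that $\mu$ is a frame measure. Write $\omega=(\omega',\omega_d)$, and let $\nu$ be the image of $|\omega|^{2k}d\mu$ under
$$\omega\mapsto(a,b)=(2\Re\omega_d,\ 2|\Re\omega'|).$$
Put $\alpha=(d-2)/2>0$. By Laplace's method, the mean of $e^{\tau\theta_1}$ over $\theta\in S^{d-2}$ is comparable to $e^\tau(1+\tau)^{-\alpha}$ for $\tau\ge0$.

Let $0<\varepsilon<1/2$ and $r\in\{0,1,2\}$. The points $(r\theta,r+\varepsilon)$ lie at distance $\varepsilon/\sqrt2$ from the boundary. Averaging (2) over $\theta$ gives
$$H_r:=\int e^{a\varepsilon}e^{r(a+b)}(1+rb)^{-\alpha}\,d\nu\asymp\varepsilon^{-d}.$$

Split $H_1$ at a level $b=T\ge1$. The part with $b<T$ is at most
$$e^T\int e^{a(1+\varepsilon)}d\nu=e^T\,W(0,1+\varepsilon)\lesssim e^T,$$
because $(0,1+\varepsilon)$ stays away from the boundary. By Cauchy–Schwarz, the part with $b\ge T$ is at most
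$$H_0^{1/2}\Big(\int_{b\ge T}e^{a\varepsilon}e^{2(a+b)}(1+b)^{-2\alpha}d\nu\Big)^{1/2}\lesssim T^{-\alpha/2}(H_0H_2)^{1/2}.$$
Multiplying by $\varepsilon^d$, we get
$$1\lesssim\varepsilon^de^T+T^{-\alpha/2},$$
with a constant independent of $\varepsilon$ and $T$. Letting $\varepsilon\to0$ and then $T\to\infty$ gives a contradiction. ∎

### B.6 Theorem 5.1

*Proof.* We use the discretization theorem of Freeman and Speegle [2019]: *if a bounded measurable map into a separable Hilbert space is a continuous frame for a $\sigma$-finite measure, then some sequence of its values, with repetitions allowed, is a frame.*

Testing (1) on a point evaluation shows that $\mu$ is locally finite. Apply the theorem to $s_\omega/\|s_\omega\|$ with the measure $\|s_\omega\|^2d\mu$. We obtain a frame $(\varphi_j)$ of unit vectors. Its canonical coefficients are linear in $u$ and satisfy $\|a\|_{\ell^2}\lesssim\|u\|$.

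We next count the waves of frequency at most $\Lambda\ge1$. Let $\Pi_P$ project, on each sphere about the origin, onto spherical harmonics of degree at most $P$. This is an orthogonal projection on $L^2(B(0,2r_1))$. It fixes polynomials of degree at most $P$ and maps $s_\omega$ into $V_P$.

The function $s_\omega-\Pi_Ps_\omega$ solves the Helmholtz equation. Interior estimates and comparison with the Taylor polynomial therefore give, for $|\omega|\le\Lambda$,
$$\|s_\omega-\Pi_Ps_\omega\|\lesssim\|s_\omega-\Pi_Ps_\omega\|_{L^2(B(0,2r_1))}\lesssim\sum_{p>P}\frac{(2r_1\Lambda)^p}{p!}.$$
Also $\|s_\omega\|\gtrsim e^{-r_1\Lambda}$. Hence there is $C_0$ such that
$$\operatorname{dist}(\varphi_j,V_P)\lesssim e^{-\Lambda}\qquad\text{if }|\omega_j|\le\Lambda\text{ and }P\ge C_0\Lambda. \tag{10}$$

Take $P=\lceil C_0\Lambda\rceil$ with $\Lambda$ large. Each of these $\varphi_j$ has an orthogonal projection onto $V_P$ of squared norm at least $1/2$. Summing the upper frame bound over an orthonormal basis of $V_P$ yields
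$$\#\{j:|\omega_j|\le\Lambda\}\lesssim\dim V_P\lesssim\Lambda^{d-1}. \tag{11}$$
We may thus order the waves by increasing $|\omega_j|$. Since $|\omega|\ge\kappa$ on $\Omega$, we get $|\omega_M|\gtrsim M^{1/(d-1)}$ for all $M$.

Finally, put $p=k-q$. The identity $s_\omega=|\omega|^{-2p}(\bar\omega\cdot\nabla)^ps_\omega$ gives
$$\varphi_j=\sum_{|\beta|=p}b_{j\beta}\,\partial^\beta\varphi_j,\qquad|b_{j\beta}|\lesssim|\omega_j|^{-p}.$$
Let $J$ be any set of indices on which $|\omega_j|\ge\Lambda>0$. The upper frame bound implies
$$\Big\|\sum_{j\in J}a_j\varphi_j\Big\|_{H^q}\lesssim\sum_{|\beta|=p}\Big\|\sum_{j\in J}a_jb_{j\beta}\varphi_j\Big\|\lesssim\Lambda^{-p}\|u\|. \tag{12}$$
Take $J=\{j>M\}$ and $\Lambda=|\omega_M|$. ∎

### B.7 Theorem 5.2

*Proof.* We may assume $P\ge C_0$. Put $\Lambda=P/C_0$. In the expansion of $u$, discard the terms with $|\omega_j|>\Lambda$ and project the others onto $V_P$. By (10)–(12) and Cauchy–Schwarz, the error in $H^q$ is at most a constant times
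$$\big(\Lambda^{-(k-q)}+\Lambda^{(d-1)/2}e^{-\Lambda}\big)\|u\|\lesssim P^{-(k-q)}\|u\|.\qquad∎$$

## C Balanced domains

This appendix proves Proposition 4.3. Write $s=2^{-j}$.

**Polytopes.** For every $j$, let $L_j$ consist of the distances to the facet hyperplanes. Both conditions are immediate.

**Positive curvature.** For a unit vector $n$, let $\ell_n$ be the distance to the supporting hyperplane with outer normal $n$. For $x\in\partial\mathcal X$, the value $\ell_n(x)$ is comparable to the squared distance from $x$ to the contact point. The Gauss map $x\mapsto n(x)$ is bi-Lipschitz, so $\ell_n(x)\asymp|n-n(x)|^2$.

Let the normals of $L_j$ be a maximal $c\sqrt s$-separated subset of the sphere. Condition (C1) holds for small $c$. For (C2), let $x'$ be a boundary point nearest to $x\in\mathcal X$. If $\ell_n(x)\le\lambda s$, then $\delta(x)\le\lambda s$, so $\ell_n(x')\le2\lambda s$. At most $C\lambda^{(d-1)/2}$ of the chosen normals satisfy this.

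**Planar convex domains.** Cover the boundary by finitely many closed arcs. Choose each so that, in suitable coordinates, it is the graph over a compact interval $I$ of a convex function $f$ that describes the boundary over a larger open interval. The supporting lines $x_2=T(x_1)$ along the arc have bounded slopes, and $\mathcal X$ lies above them. The gap $x_2-T(x_1)$ is comparable to the distance from the line and is at least that distance. It suffices to treat one arc.

For each supporting line, the set $\{t\in I:f(t)-T(t)\le s\}$ is a closed interval containing a relative neighborhood of its contact point. Choose a finite subcover $J_1,\dots,J_M$ of $I$ from which no interval can be removed, ordered by left endpoint. Let $T_i$ be the corresponding lines and $t_i\in J_i$ their contact points. These lines satisfy (C1).

Intervals whose indices have the same parity are disjoint. Otherwise an interval between them could be removed. Let $i<i'$ have the same parity. Then $t_i<t_{i'}$, so $T_i-T_{i'}$ is nonincreasing. Moreover,
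$$(T_i-T_{i'})(t_i)=f(t_i)-T_{i'}(t_i)>s,\qquad(T_i-T_{i'})(t_{i'})<-s.$$

Fix $x\in\mathcal X$. Sort the indices into four groups, by parity and by whether $t_i\ge x_1$. Within each group, the positive gaps $x_2-T_i(x_1)$ differ pairwise by more than $s$. Thus only $O(\lambda)$ lines lie within distance $\lambda s$ of $x$, which is (C2).

**Intersections and products.** Take the union of the families $L_j$ of the constituent domains. For a product, regard each affine function as depending only on its own factor. A boundary point of an intersection lies on the boundary of one constituent, and a boundary point of a product has one component on the boundary of its factor. So (C1) holds. The counts in (C2) add. ∎

## D Are complex directions necessary?

Parolin et al. [2023] showed in the disk that propagating waves alone are unstable. Theorem 4.4 excludes them as a frame on every Lipschitz domain, and it also excludes any bounded amount of evanescence. If $|\Re\omega|\le T$ on the support of $\mu$, then $W(x)\le e^{2Tr_1}W(0)$ throughout $\mathcal X$, which contradicts (2). Every frame of plane waves must therefore contain waves with arbitrarily fast decay.
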